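# The sharp rate of a cutting-plane projection method for equilibrium problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an algorithm for equilibrium problems in $\mathbb R^n$ that selects a nearly most violated constraint, linearizes it, and projects the starting point onto all cuts found so far. If the associated convex feasibility problem is solvable and the subgradients used are bounded, the least violation among the first $k$ iterates is at most $C\exp(-ck^{1/n})$, with constants depending on $n$. No error bound or monotonicity is needed, and the exponent $1/n$ is sharp in every dimension. The same sharp rate holds for Kelley's method applied to a feasible Lipschitz convex constraint on a compact convex set, provided that ties are broken lexicographically. Our example also shows that the level method admits no iteration bound polynomial in the dimension and in the logarithm of the inverse relative accuracy.

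*2020 Mathematics Subject Classification.* 49M37, 90C25, 90C33.

*Key words and phrases.* Equilibrium problems, most violated constraint, cutting-plane method, error bound, convergence rate.

## 1. Introduction

Fix a closed convex set $\emptyset\ne K\subseteq\mathbb R^n$ and a continuous bifunction $f:K\times K\to\mathbb R$ subject to the following conditions.

**P1.** $f$ vanishes on the diagonal of $K\times K$.

**P2.** Every function $f(y,\cdot)$, $y\in K$, is convex.

**P3.** On each bounded subset of $K$, these functions have a common Lipschitz constant.

The equilibrium problem (EP) is to

$$\text{find } \bar x\in K \text{ with } f(\bar x,y)\ge0 \text{ for every } y\in K. \tag{1.1}$$

Iusem and Sosa [11] approach it through the convex feasibility problem (CFP)

$$\text{find } \bar x\in S:=\bigcap_{y\in K}L_f(y),\qquad L_f(y):=\{x\in K: f(y,x)\le0\}. \tag{1.2}$$

Every point of $S$ solves EP, and the two problems are equivalent for pseudomonotone $f$ [11, Theorem 2.1]. The violation of (1.2) at $x\in K$ is

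$$F(x):=\sup_{y\in K}f(y,x).$$

Thus $F\ge0$, and $S$ is the zero set of $F$.

The method of [11] moves toward one approximately most violated level set at a time. To avoid projections onto nonlinear sets, Bao, Fang and Li [3, Algorithm 1.3] choose $y^k\in K$ with

$$f(y^k,x^k)\ge\eta F(x^k) \tag{1.3}$$

and take the proximal-like step

$$x^{k+1}:=\arg\min_{x\in K}\Big\{[f(y^k,x)]_++\frac1{2\alpha_k}\|x-x^k\|^2\Big\}. \tag{1.4}$$

They obtain linear convergence under two error bound hypotheses, one on the individual constraints and one on their supremum [3, Theorem 4.4]. Without control of such error bounds, (1.4) can need order $\varepsilon^{-2}$ steps to reach $F\le\varepsilon$, even in the plane (Example 5.1).

We ask what the control (1.3) achieves without any error bound when the constraints found earlier are retained.

**Algorithm 1.1.**

**Step 0:** Choose $\eta\in(0,1]$ and $x^0\in K$. Let $K_0:=K$ and $k:=0$.

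**Step 1:** Choose $y^k\in K$ satisfying (1.3). If $f(y^k,x^k)=0$, stop.

**Step 2:** Take a subgradient $a^k$ of $f(y^k,\cdot)$ at $x^k$, and let

$$\ell_k(x):=f(y^k,x^k)+\langle a^k,x-x^k\rangle,\qquad K_{k+1}:=\{x\in K_k:\ell_k(x)\le0\}.$$

**Step 3:** Let $x^{k+1}$ be the projection of $x^0$ onto $K_{k+1}$.

**Step 4:** Increase $k$ by one and go back to Step 1.

This scheme is classical. It is an outer approximation method (cf. [8]), namely the cutting-plane method of Cheney and Goldstein [6] and Kelley [12] with objective $\|x-x^0\|^2$. Our contribution is its rate. If $S\ne\emptyset$ and the subgradients are bounded, then for fixed $n$ and $\eta$ the worst-case number of iterations needed to reach $F\le\varepsilon$ has exact order

$$\log^n(1/\varepsilon).$$

To our knowledge, the earlier bounds for such methods that hold in general dimension without regularity assumptions are powers of $1/\varepsilon$. Examples are $O(\varepsilon^{-2})$ for level projections [14], $O(\varepsilon^{-n})$ for cutting-set methods [16], and the bounds for proximal bundle methods in [9]. For semialgebraic sets, polynomial rates for cyclic projections are given in [5].

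An example of Nemirovski [10, Chapter XV, §1.1] makes Kelley's method take a power of $1/\varepsilon$ iterations. Its subproblems have many solutions, and a bad one is selected each time. Corollary 5.2 shows that lexicographic tie-breaking always reduces the count to a power of $\log(1/\varepsilon)$. The closest positive results that we know concern a single parameter: Radzik's analysis of the discrete Newton method [19], and the bound of Mehlhorn and Ziegelmann [15] for one side constraint.

Our bounds count iterations and not the cost of Step 1, and their constants grow rapidly with $n$. Methods based on centers, such as the ellipsoid method, need only $O(\log(1/\varepsilon))$ cuts in fixed dimension; see [18], and [1] for variational inequalities with $S\neq\emptyset$. The question settled here concerns the classical methods, which compute no centers and never change the metric.

Section 2 fixes the terminology. Section 3 proves the upper bound and a finite termination theorem for polyhedral data. Section 4 proves the matching lower bound. Section 5 treats the step (1.4), Kelley's method and the level method.

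## 2. Notations and preliminaries

We write $\bar{\mathbf B}(x,r)$ for a closed Euclidean ball, $\mathrm d(x,Z)$ for the distance to $Z$, $P_Z$ for the projection onto a closed convex set $Z$, and $[t]_+:=\max\{t,0\}$. Subgradients of a function on $K$ are taken relative to $K$. A *dyadic interval* is an interval $[2^t,2^{t+1})$ with $t\in\mathbb Z$.

Let $Z\subseteq\mathbb R^n$ and $h:Z\to\mathbb R$ be convex. For $x,z\in Z$, write $x\prec z$ if $(h(x),x_1,\dots,x_n)$ strictly precedes $(h(z),z_1,\dots,z_n)$ lexicographically.

Each set $\{x\in Z:x\prec z\}$ is convex. Indeed, let $x,x'\prec z$, and let $x''$ lie strictly between $x$ and $x'$. Then $h(x'')\le h(z)$. Equality forces $h(x)=h(x')=h(z)$, in which case $x$ and $x'$, and hence $x''$, precede $z$ lexicographically.

**Definition 2.1.** Let $\eta\in(0,1]$ and $N\ge1$. Points $x^0,\dots,x^N$ and affine functions $\ell_0,\dots,\ell_{N-1}$ form an *$\eta$-greedy run of length $N$* for $(Z,h)$ if

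(i) each $x^k$ is the $\prec$-first point of $\{x\in Z:\ell_i(x)\le0\text{ for all }i<k\}$;

(ii) $v_j:=\ell_j(x^j)>0$ and $\eta\,\ell_i(x^j)\le v_j$ for $0\le i,j<N$.

The *matrix of the run* is $M_{ij}:=\ell_i(x^j)/v_j$, $0\le i,j<N$. It satisfies

$$\operatorname{rank}M\le n+1,\qquad M_{ii}=1,\qquad M_{ij}\le 1/\eta,\qquad M_{ij}\le0\ \text{ for } i<j. \tag{2.1}$$

Let $\sigma(M)$ be the number of dyadic intervals in $[1,\infty)$ that contain the absolute value of a minor of $M$. If $|M_{ij}|\le B$ for all $i,j$, then every minor has absolute value at most $((n+1)B)^{n+1}$. Hence

$$\sigma(M)\le(n+1)\log_2\big(2(n+1)B\big). \tag{2.2}$$

We use Helly's theorem and the minimax theorem for matrices in the following forms.

**Lemma 2.2.** (i) *If finitely many convex subsets of $\mathbb R^n$ have no common point, then some $n+1$ or fewer of them have no common point.*

(ii) *If the maximum of finitely many affine functions is positive on a polytope, then so is some convex combination of them.*

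The next lemma is a version of an observation of Goemans, used in [19].

**Lemma 2.3.** *Let $w\in\mathbb R^m$ and $H\ge1$. The numbers $|\langle\chi,w\rangle|$, with $\chi\in\mathbb Z^m$ and $\|\chi\|_\infty\le H$, meet $O(m\log(2mH))$ dyadic intervals. The implied constant is absolute.*

*Proof.* Pick one number from every second interval that is met. This gives $q$ positive numbers, each more than twice the previous one, so their $2^q$ subset sums are distinct. Each sum equals $\langle\chi,w\rangle$ for an integer vector with $\|\chi\|_\infty\le qH$. Thus $2^q\le(2qH+1)^m$, which gives the bound. □

## 3. Convergence analysis of Algorithm 1.1

Fix an $\eta$-greedy run of length $N$ in $\mathbb R^n$. For $0\le s\le i<N$, call the index $i$ *$s$-flat* if

$$|M_{ij}|\le n/\eta\qquad\text{for } s\le j\le i.$$

We show that there are few $s$-flat indices for each $s$, and that every index is reached through at most $n$ flat ones. The first lemma borrows the determinant-doubling exchange used for barycentric spanners [2]. The second uses small bases, as in fixed-dimensional linear programming [7].

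**Lemma 3.1.** *For each $s$, the number of $s$-flat indices is at most*

$$Q:=(10n^2/\eta)^{n+1}\sigma(M).$$

*Proof.* Let $r:=\operatorname{rank}M$. Choose an $r\times r$ submatrix whose determinant has the largest absolute value, and let $R$ be its set of rows. By Cramer's rule, row $i$ of $M$ is a combination of the rows in $R$ with a coefficient vector $u_i\in[-1,1]^r$. Let $z_j\in\mathbb R^r$ be the restriction of column $j$ to $R$. Then $M_{ij}=\langle u_i,z_j\rangle$.

We scan the $s$-flat indices in increasing order and maintain a basis $b_1,\dots,b_r$ of $\mathbb R^r$, starting with the standard basis. At index $i$, write $z_i=\sum_pc^i_pb_p$. If some $|c^i_p|>2$, replace one such $b_p$ by $z_i$. Otherwise keep the basis.

The number $|\det(b_1,\dots,b_r)|$ starts at $1=M_{00}$ and is always the absolute value of a minor of $M$. Each replacement more than doubles it. So there are at most $\sigma(M)-1$ replacements.

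Let $i<i'$ be flat indices that are scanned with the same basis and cause no replacement. Each $b_p$ is a standard basis vector or a vector $z_j$ with $s\le j<i$. Hence $|\langle u_i,b_p\rangle|\le n/\eta$. By (2.1),

$$1\le M_{ii}-M_{ii'}=\sum_p(c^i_p-c^{i'}_p)\langle u_i,b_p\rangle\le\frac{2n^2}{\eta}\|c^i-c^{i'}\|_\infty .$$

The vectors $c^i$ of these indices lie in $[-2,2]^r$. Therefore at most $(1+8n^2/\eta)^r\le(9n^2/\eta)^{n+1}$ such indices belong to any one basis. Summing over the at most $\sigma(M)$ bases and adding the replacements proves the lemma. □

**Lemma 3.2.** *For each $k\in\{0,\dots,N-1\}$ there are indices*

$$-1=i_0<i_1<\dots<i_m=k,\qquad m\le n,$$

*such that $i_t$ is $(i_{t-1}+1)$-flat for $t=1,\dots,m$.*

*Proof.* Consider the convex set $E:=\{x\in Z:x\prec x^{k+1}\}$. For $j\le k$, the point $x^{k+1}$ satisfies all constraints that define $x^j$, and $x^{k+1}\ne x^j$ because $\ell_j(x^j)>0$. So $E$ contains $x^0,\dots,x^k$.

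The set $E$ and the sets $\{\ell_i\le0\}$, $i\le k$, have no common point, whereas the latter all contain $x^{k+1}$. By Lemma 2.2(i), there is $I\subseteq\{0,\dots,k\}$ with $|I|\le n$ such that

$$\max_{i\in I}\ell_i(x)>0\qquad\text{for all }x\in E. \tag{3.1}$$

We claim that $I$ contains an $s$-flat index for each $s\in\{0,\dots,k\}$. The polytope $\operatorname{conv}\{x^s,\dots,x^k\}$ lies in $E$, and every $\ell_i$ with $i<s$ is nonpositive on it. By (3.1), the set $J:=I\cap\{s,\dots,k\}$ is nonempty and $\max_{i\in J}\ell_i$ is positive on this polytope. Lemma 2.2(ii) gives convex weights $\lambda_i$, $i\in J$, with

$$\sum_{i\in J}\lambda_iM_{ij}>0\qquad\text{for } s\le j\le k .$$

Choose $i\in J$ with $\lambda_i\ge1/n$. Since all entries of $M$ are at most $1/\eta$,

$$\frac1\eta\ge M_{ij}>-\frac{1-\lambda_i}{\lambda_i\eta}\ge-\frac{n-1}{\eta}\qquad\text{for } s\le j\le k.$$

Thus $i$ is $s$-flat, as claimed.

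Apply the claim with $s=0$ to get $i_1$. As long as $i_t<k$, apply it with $s=i_t+1$ to get $i_{t+1}$. These indices increase and all lie in the same set $I$, so the process reaches $k$ in at most $n$ steps. □

From now on, put $\Gamma(n,\eta):=2(n+1)(10n^2/\eta)^{n+1}$.

**Theorem 3.3.** *Every $\eta$-greedy run in $\mathbb R^n$ has length*

$$N\le\big[2(10n^2/\eta)^{n+1}\sigma(M)\big]^n .$$

*In particular, if $|M_{ij}|\le B$ for all $i,j$, then*

$$N\le\big[\Gamma(n,\eta)\log_2(2(n+1)B)\big]^n. \tag{3.2}$$

*Proof.* By Lemma 3.1, there are at most $Q^m$ chains $i_1<\dots<i_m$ of the kind described in Lemma 3.2. Every index ends such a chain with $m\le n$. Hence $N\le Q+\dots+Q^n\le(2Q)^n$. Now (3.2) follows from (2.2). □

For the rest of this section, unless stated otherwise, assume $S\ne\emptyset$ and put

$$x^*:=P_S(x^0),\qquad D:=\|x^0-x^*\|.$$

By P3, $F$ is finite and continuous on $K$, so Step 1 can be carried out when $\eta<1$. For $\eta=1$ we assume that the supremum is attained.

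Since $\ell_k\le f(y^k,\cdot)\le F$ on $K$, we have $S\subseteq K_k$. All iterates therefore lie in $\bar{\mathbf B}(x^0,D)$.

P3 also allows a bounded choice of the $a^k$. Indeed, the restriction of $f(y^k,\cdot)$ to $K\cap\bar{\mathbf B}(x^0,D+1)$ has a convex extension to $\mathbb R^n$ with the same Lipschitz constant. By convexity, its subgradients at $x^k$ are subgradients of $f(y^k,\cdot)$.

**Theorem 3.4.** *Assume P1–P3 and $S\neq\emptyset$, and run Algorithm 1.1 with $\|a^k\|\le G$ for all $k$. Then the iterates stop at, or converge to, the solution $x^*$ of EP. Whenever $k\ge1$ and $x^0,\dots,x^{k-1}$ have been generated,*

$$\min_{j<k}F(x^j)\le\frac{4(n+1)GD}{\eta}\;2^{-k^{1/n}/\Gamma(n,\eta)}. \tag{3.3}$$

*Thus a point with $F\le\varepsilon$ is found within $O(\log^n(2+GD/\varepsilon))$ iterations, with a constant depending only on $n$ and $\eta$.*

*Proof.* Let $\varepsilon$ denote the left side of (3.3). We may assume $\varepsilon>0$, so that $x^k$ is also generated. For $i,j<k$,

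$$\eta\,\ell_i(x^j)\le\eta F(x^j)\le f(y^j,x^j)=v_j,\qquad v_j\ge\eta\varepsilon.$$

Hence we have an $\eta$-greedy run of length $k$ for $Z=K$ and $h=\|\cdot-x^0\|^2$.

Since $\ell_i(x^i)>0\ge\ell_i(x^*)$, the function $\ell_i$ vanishes somewhere in $\bar{\mathbf B}(x^0,D)$. So $|\ell_i|\le2GD$ on this ball. Applying (3.2) with $B=2GD/(\eta\varepsilon)$ gives (3.3).

The convergence argument is standard. If the algorithm stops at $x^k$, then $x^k\in S\subseteq K_k$, and so $x^k=x^*$. In general, the projection inequality gives

$$\|z-x^j\|^2\le\|z-x^0\|^2-\|x^j-x^0\|^2\qquad\text{for }z\in K_j. \tag{3.4}$$

If the sequence is infinite, taking $z=x^k$ with $k\ge j$ shows that it is a Cauchy sequence. Moreover,

$$\eta F(x^k)\le\ell_k(x^k)-\ell_k(x^{k+1})\le G\|x^k-x^{k+1}\|\to0 .$$

The limit thus lies in $S\cap\bar{\mathbf B}(x^0,D)=\{x^*\}$. □

**Corollary 3.5.** *In the setting of Theorem 3.4, suppose that $\mathrm d(x,S)\le\gamma F(x)^\theta$ on $K\cap\bar{\mathbf B}(x^0,D)$ for some $\gamma,\theta>0$. This holds, in particular, if $K$ and $f$ are semialgebraic. Then there is $C>0$ such that every iterate satisfies*

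$$\|x^k-x^*\|\le C\,2^{-\theta k^{1/n}/(2\Gamma(n,\eta))}.$$

*Proof.* In the semialgebraic case, $F$ and $\mathrm d(\cdot,S)$ are continuous semialgebraic functions with the same zeros on a compact semialgebraic set. The hypothesis is then the Łojasiewicz inequality [4, Corollary 2.6.7].

For $j<k$, inequality (3.4) and the triangle inequality give

$$\|x^k-x^*\|^2\le D^2-\|x^j-x^0\|^2\le2D\,\mathrm d(x^j,S)\le2D\gamma F(x^j)^\theta .$$

Minimize over $j$ and use (3.3). □

Finite termination on a polyhedral problem was observed numerically in [3, Example 5.2]. For Algorithm 1.1 we can bound the termination time independently of the magnitudes of the real weights that generate the data. This is a fixed-dimensional counterpart of Radzik's theorem [19].

**Theorem 3.6.** *In the setting of Theorem 3.4, let $K$ be a polyhedron, $w\in\mathbb R^p$ and $U\ge1$. Suppose that the coordinates of $x^0$, and all coefficients and constant terms of the cuts $\ell_k$ and of the inequalities defining $K$, belong to*

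$$\{\langle\chi,w\rangle:\chi\in\mathbb Z^p,\ \|\chi\|_\infty\le U\}.$$

*Then Algorithm 1.1 stops at $x^*$ within $C(p+\log_2U)^c$ iterations. Here $c$ depends only on $n$, and $C$ only on $n$ and $\eta$.*

*Proof.* Consider the greedy run formed by any number of completed iterations. Each $x^j$ is the projection of $x^0$ onto an affine subspace $\{A_jx=b_j\}$, given by at most $n$ linearly independent active constraints. Thus

$$x^j=x^0-A_j^{T}(A_jA_j^{T})^{-1}(A_jx^0-b_j).$$

Put $R_{ij}:=\ell_i(x^j)\det(A_jA_j^T)$, with an empty determinant equal to $1$. As a function of $x^0$, $A_j$, $b_j$ and the coefficients of $\ell_i$, this is one of finitely many integer polynomials determined by $n$.

We have $M_{ij}=R_{ij}/R_{jj}$. So a nonzero minor of $M$ is a minor of $(R_{ij})$ of order at most $n+1$, divided by a product of at most $n+1$ numbers $R_{jj}$. For some $e=e(n)$, both numerator and denominator are polynomials in $w$ of degree at most $e$, with integer coefficients of absolute value at most $H:=(2pU)^e$.

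Apply Lemma 2.3 to the vector of the $m\le(p+1)^e$ monomials of degree at most $e$ in $w$. The absolute values of all numerators and denominators lie in $q=O(m\log(2mH))$ dyadic intervals. Quotients of numbers from two given dyadic intervals meet at most two such intervals. Hence $\sigma(M)\le2q^2$, and Theorem 3.3 gives the result. □

The number of admissible cuts in Theorem 3.6 may be exponential in $p$, as happens when the coefficients are weights of paths in a graph.

**Remark 3.7.** (a) A restarted version converges linearly under an error bound. As soon as $v_k\le v_0/2$, discard the cuts and restart with $(x^k,y^k)$ in the role of $(x^0,y^0)$. Projections onto supersets of $S$ do not increase the distance to $x^*$, so all iterates stay in $\bar{\mathbf B}(x^*,D)$.

Suppose $\mathrm d(\cdot,S)\le\gamma F$ on the part of $K$ in this ball. Within a phase, each step has length at least $v_0/(2G)$. By (3.4), the squared lengths sum to at most $(\gamma v_0/\eta)^2$. So $v_0$ is halved within $4\gamma^2G^2/\eta^2$ steps. Without an error bound, Theorem 3.4 applied to each phase gives $O(\log^{n+1}(2+GD/\varepsilon))$ steps in total.

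(b) Suppose instead that $K$ is compact and $S=\emptyset$, a case in which the methods of [3] may oscillate [3, Remark 4.5]. Then $\mu:=\min_KF>0$, and (3.2) applies with $B=(1+G\operatorname{diam}K/\mu)/\eta$. Hence Algorithm 1.1 certifies infeasibility, by producing an empty $K_k$, within $O(\log^n(2+G\operatorname{diam}K/\mu))$ iterations.

## 4. Sharpness of the convergence rate

We build a slow example one coordinate at a time, in the spirit of Klee and Minty [13]. In this section, $\mathbb R^n$ carries the coordinatewise order.

**Definition 4.1.** A *staircase* in $\mathbb R^n$ consists of a bounded sequence $\{x^k\}_{k\ge0}$ and affine functions $\{\ell_k\}_{k\ge0}$ with uniformly bounded gradients, such that for some $C>0$, some $u\in\mathbb R^n_+$ and all $k$:

(S1) $x^k$ is the least element of $\{x\in\mathbb R^n_+:\ell_i(x)\le0\text{ for all }i<k\}$;

(S2) $v_k:=\ell_k(x^k)>\sup_{i\ne k}[\ell_i(x^k)]_+$;

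(S3) $v_k\ge2^{-C(k+1)^{1/n}}$;

(S4) $\langle\nabla\ell_k,u\rangle\le-v_k$.

By (S1), $0=x^0\le x^1\le\cdots$, and the limit $\bar x$ satisfies $\ell_k(\bar x)\le0$ for all $k$. If $G$ bounds the gradients, then

$$v_k\le G\|x^{k+1}-x^k\|. \tag{4.1}$$

Condition (S4) is needed only for Corollary 5.3.

**Lemma 4.2.** *There is a staircase in $\mathbb R^n$ for every $n\ge1$.*

*Proof.* For $n=1$, take $x^k:=1-2^{-k}$, $\ell_k(x):=4^{-k}(x^{k+1}-x)$ and $u:=1$. Then $v_k=8^{-k}/2$, and $\ell_i(x^k)\le4^{-k-1}2^{-k}=v_k/2$ for $i>k$. Conditions (S1)–(S4) follow.

Suppose that a staircase in $\mathbb R^n$ is given. Put

$$s(x):=x_1+\dots+x_n,\qquad s_k:=s(x^k),\qquad m_k:=\lceil(k+1)^{1/n}\rceil .$$

Both $\bar s:=\sup s_k$ and $\bar v:=\sup v_k$ are finite. By (4.1), $s_{k+1}-s_k\ge v_k/G$. So (S3) provides $C_1>0$ such that

$$(s_k-s_j)^2\ge\rho_j:=2^{-C_1m_j}\qquad\text{whenever }k\ne j.$$

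For $k\ge0$ and $0\le r\le m_k$, define

$$\tau_k(x):=2s_ks(x)-s_k^2,\qquad\delta_{k,r}:=\tfrac12\rho_k(1-2^{-r-1}),\qquad\omega_k:=8^{-m_k-1}\rho_k/\bar v .$$

The functions $\tau_k$ are nondecreasing, and the sequence $\{\omega_k\}$ is nonincreasing. Since $\tau_j(x^k)=s_k^2-(s_k-s_j)^2$,

$$\tau_k(x^k)=s_k^2,\qquad\tau_j(x^k)+\delta_{j,r}<s_k^2\quad\text{for }j\ne k. \tag{4.2}$$

On $\mathbb R^{n+1}$, with variables $(x,t)$, consider the affine functions

$$b_{k,r}(x,t):=4^{-r}\big(\tau_k(x)+\delta_{k,r}-t\big),\qquad c_k(x,t):=\omega_k\ell_k(x).$$

List them in consecutive blocks, the $k$th block being $b_{k,0},\dots,b_{k,m_k},c_k$. Their gradients are uniformly bounded. We verify that they define a staircase.

*Condition (S1).* Number the positions in block $k$ by $r=0,\dots,m_k+1$. Within $\mathbb R^{n+1}_+$, the functions preceding position $r$ impose the constraints $\ell_i(x)\le0$ for $i<k$, and $t\ge\varphi(x)$. Here $\varphi$ is the maximum of $0$ and finitely many functions $\tau_j+\delta_{j,r'}$, so it is nondecreasing. The least element is therefore $(x^k,t_{k,r})$ with $t_{k,r}:=\varphi(x^k)$. By (4.2),

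$$0\le t_{k,0}\le s_k^2,\qquad t_{k,r}=s_k^2+\delta_{k,r-1}\quad(1\le r\le m_k+1).$$

These points form a bounded sequence.

*Condition (S2).* Consider any point $(x^k,t)$. We have $c_j\le0$ there for $j<k$, and $\omega_j\le\omega_k$ for $j>k$. Hence (S2) for the given staircase yields

$$\sup_{j\ne k}[c_j(x^k,t)]_+<c_k(x^k,t)=\omega_kv_k\le8^{-m_k}\rho_k/8. \tag{4.3}$$

Also, by (4.2),

$$b_{j,r}(x^k,t)\le[s_k^2-t]_+\qquad\text{for }j\ne k. \tag{4.4}$$

There are three cases.

- At position $0$, put $e:=s_k^2-t_{k,0}\ge0$. Then $b_{k,0}=e+\rho_k/4$. For $r\ge1$ we have $b_{k,r}\le(e+\rho_k/2)/4$, which is at most half of this value. By (4.3) and (4.4), all remaining functions are at most $\max\{e,\rho_k/8\}$.
- At position $r$ with $1\le r\le m_k$, we have $b_{k,r}=8^{-r}\rho_k/4$. For $r'>r$, we have $b_{k,r'}\le4^{-r-1}2^{-r-1}\rho_k$, which is half of this value. By (4.3), all $c_j$ are also at most half of it. The remaining functions are nonpositive.
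- At position $m_k+1$, every $b_{j,r}$ is nonpositive, and (4.3) gives the assertion.

*Condition (S3).* The cases above show that every new violation in block $k$ is at least $\omega_kv_k\ge2^{-C_2m_k}$, for a constant $C_2$. An index $k'$ of the new list that falls in block $k$ satisfies

$$k'+1\ge1+\sum_{j=1}^kj^{1/n}\ge\tfrac18(k+1)^{1+1/n}.$$

Consequently $m_k\le2(k+1)^{1/n}\le6(k'+1)^{1/(n+1)}$. This proves (S3) in dimension $n+1$.

*Condition (S4).* Use the direction $(u,\ 2\bar s\,s(u)+\bar s^2+1)$. For $c_k$ the inequality is inherited. The derivative of $b_{k,r}$ in this direction is at most $-4^{-r}(\bar s^2+1)$, while $b_{k,r}(x^k,t_{k,r})\le4^{-r}(\bar s^2+1)$. □

**Theorem 4.3.** *For every $n\ge1$ there are a cube $K=[0,R]^n$, a Lipschitz convex function $g:\mathbb R^n\to\mathbb R$ and a constant $C>0$ with the following properties. The monotone bifunction $f(x,y):=g(y)-g(x)$ satisfies P1–P3 and has $S\ne\emptyset$. Algorithm 1.1, run with $\eta=1$, $x^0=0$ and $a^k=\nabla g(x^k)$, satisfies*

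$$\min\{F(x^k),\ \mathrm d(x^k,S)\}\ge2^{-C(k+1)^{1/n}}\qquad\text{for all }k\ge0. \tag{4.5}$$

*The same holds if Step 3 projects $x^k$ instead of $x^0$.*

*Proof.* Take a staircase with limit $\bar x$, a cube $K=[0,R]^n$ containing $\bar x$, and $g:=\sup_k[\ell_k]_+$. The gradients are bounded by some $G$, and $g(\bar x)=0$. So $g$ is finite, convex and $G$-Lipschitz, $F=g$ on $K$, and $\bar x\in S$.

With $\eta=1$, Step 1 yields $f(y^k,\cdot)=g$. By (S2) and the gradient bound, $g$ coincides with $\ell_k$ near the $k$th staircase point. Its linearization there is therefore $\ell_k$.

If a closed convex set has a least element $z$, then $z$ is the projection onto that set of every point $x\le z$. By (S1) and induction, both versions of Step 3 reproduce the staircase. Now (4.5) follows from (S3) and $F\le G\,\mathrm d(\cdot,S)$, after enlarging $C$. □

An exact control satisfies (1.3) for every $\eta\le1$. So the exponent $1/n$ in (3.3) is optimal for each $\eta$, and for $n\ge2$ linear convergence can fail.

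## 5. Examples and applications

We first compare Algorithm 1.1 with the step (1.4), which retains no constraints.

**Example 5.1.** Let $0<\delta<1/2$ and

$$K:=[-1,1]\times[-\delta,\delta],\qquad f(y,x):=y_1x_2-y_2x_1,\qquad x^0:=(1,0).$$

Then $F(x)=\delta|x_1|+|x_2|$, $S=\{0\}$ and $D=1$, and we may take $G=\sqrt2$.

While $x^k_1>0$, a most violated constraint is given by $y^k=(\pm1,-\delta)$, with the sign chosen so that $\pm x_2^k\ge0$. For any $\alpha_k>0$, the optimality condition for (1.4) gives

$$x^{k+1}=P_K\big(x^k-t(\delta,\pm1)\big)$$

with $t\ge0$, where $t>0$ requires $f(y^k,x^{k+1})\ge0$. If $t\ge2\delta$, then $f(y^k,x^{k+1})=-\delta+\delta x_1^{k+1}<0$, a contradiction. So the first coordinate decreases by at most $2\delta^2$ per step.

With $\varepsilon:=\delta/2$, it follows that $F(x^k)\ge\varepsilon$ for all $k\le1/(16\varepsilon^2)$. By Theorem 3.4, Algorithm 1.1 needs only $O(\log^2(1/\varepsilon))$ steps on every planar problem with these values of $G$ and $D$.

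Theorem 3.3 allows any convex objective, so it also applies to Kelley's method.

**Corollary 5.2.** *Let $K\subseteq\mathbb R^n$ be compact and convex with diameter $D$. Let $h$ be continuous and convex on $K$, and let $g$ be convex and $G$-Lipschitz on $\mathbb R^n$. Denote by $\ell_i$ a subgradient linearization of $g$ at $x^i$.*

(i) *Suppose that $g\le0$ somewhere on $K$. Let $x^k$ be the lexicographically first minimizer of $h$ on $\{x\in K:\ell_i(x)\le0\text{ for }i<k\}$. Then $h(x^k)\le\min\{h(x):x\in K,\ g(x)\le0\}$, and for $k\geq1$,*

$$\min_{j<k}g(x^j)\le2(n+1)GD\;2^{-k^{1/n}/\Gamma(n,1)}.$$

*The exponent $1/n$ is optimal, even for linear $h$ and subproblems with unique solutions.*

(ii) *Let $x^0\in K$. For $k\ge1$, let $x^k$ be the lexicographically first minimizer of $h+\max_{i<k}\ell_i$ on $K$. Then*

$$\min_{1\le j\le k}(g+h)(x^j)-\min_K(g+h)\le4(n+2)GD\;2^{-k^{1/(n+1)}/\Gamma(n+1,1)}.$$

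*Proof.* In each part, let $\varepsilon$ be the left side of the displayed estimate. We may assume $\varepsilon>0$.

(i) The subproblems are relaxations, which gives the inequality for $h$. Since $\ell_i(x^j)\le g(x^j)=\ell_j(x^j)$, we have a $1$-greedy run of length $k$. Each of its cuts vanishes somewhere on $K$, so (3.2) applies with $B=GD/\varepsilon$. For optimality, take $g$ and $K$ from Theorem 4.3 and $h(x)=x_1+\dots+x_n$.

(ii) Put $t_j:=\max_{i<j}\ell_i(x^j)$. Since $h(x^j)+t_j\le\min_K(g+h)$, we have $g(x^j)-t_j\ge\varepsilon$ for $1\le j\le k$. The points $(x^j,t_j)$, $1\le j\le k+1$, and the cuts $\ell_j(x)-t$, $1\le j\le k$, thus form a $1$-greedy run in $\mathbb R^{n+1}$. The underlying set is $\{(x,t):x\in K,\ t\ge\ell_0(x)\}$, and the objective is $h(x)+t$.

Both $t_j$ and $\ell_i(x^j)$ lie in $[g(x^j)-2GD,\ g(x^j)]$. So (3.2) applies in dimension $n+1$ with $B=2GD/\varepsilon$. □

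For $h=0$, part (ii) is the form of Kelley's method used in Nemirovski's example. For $h=\|\cdot-z\|^2/(2\alpha)$, it describes consecutive null steps of a proximal bundle method that keeps all cuts. We do not claim that the exponent in (ii) is optimal.

Finally, consider the level method [14] with parameter $\lambda\in(0,1)$ for minimizing a convex function $g$ on a box $X$. Let $g_k$ be the maximum of the linearizations at $z^0,\dots,z^k$, and put

$$\underline g_k:=\min_Xg_k,\qquad\overline g_k:=\min_{j\le k}g(z^j).$$

The next point $z^{k+1}$ is the projection of $z^k$ onto $\{z\in X:g_k(z)\le\underline g_k+\lambda(\overline g_k-\underline g_k)\}$. In experiments, relative accuracy $\varepsilon$ is reached in about $(\dim X)\log(1/\varepsilon)$ steps [14, 17]. No such law holds in the worst case.

**Corollary 5.3.** *Let $n\ge1$ and $\lambda\in(0,1)$. There is $C>0$ such that, for every $N\ge1$, the level method started at the origin satisfies*

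$$\overline g_N-\min_Xg\ge2^{-CN^{1/n}}\Big(\max_Xg-\min_Xg\Big)>0$$

*for some convex piecewise affine function $g$ on some box $X\subseteq\mathbb R^{n+1}$. Hence the number of steps needed for relative accuracy $\varepsilon$ is not bounded by any polynomial in the dimension and $\log(1/\varepsilon)$.*

*Proof.* Take a staircase in $\mathbb R^n$ with limit $\bar x$. Put

$$v:=\min_{k<N}v_k,\qquad\beta:=\frac{v_0}{1-\lambda},\qquad\hat x:=\bar x+\frac{\lambda(\beta+v)}{v}\,u .$$

On $X:=[0,1]\times[0,\|\hat x\|_\infty]^n$, define

$$g(\xi,x):=\max\Big\{v(1-\lambda-\xi),\ \max_{k<N}\ell_k(x)-\beta(1-\lambda-\xi)\Big\}.$$

The first term is at least $-\lambda v$ on $X$, and (S4) gives $g(1,\hat x)=-\lambda v$. So $\min_Xg=-\lambda v$.

At $z^0=0$ only the first term is active, and $g(z^0)=(1-\lambda)v$. That term belongs to every model $g_k$, so $\underline g_k=-\lambda v$ for all $k$. As long as $\overline g_k=(1-\lambda)v$, the level equals $0$.

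We show by induction that $z^{k+1}=(1-\lambda,x^k)$ and $\overline g_{k+1}=(1-\lambda)v$ for $k<N$. At step $k$, the level set is given in $X$ by

$$\xi\ge1-\lambda,\qquad\ell_i(x)\le\beta(1-\lambda-\xi)\quad(i<k).$$

By (S1), its least element is $(1-\lambda,x^k)$. This point dominates $z^k$, so it equals $z^{k+1}$. By (S2), only the piece containing $\ell_k$ is active there. Its value is $v_k\ge v$, so the record value does not change.

Thus $\overline g_N-\min_Xg=v$. The Lipschitz constant of $g$ is bounded independently of $N$, and $\operatorname{diam}X=O(1/v)$. The relative error is therefore at least a constant times $v^2$, and (S3) gives the estimate. To exclude a polynomial bound of a given degree, take $n$ larger than that degree and let $N\to\infty$. □

We close with three conclusions.

- In fixed dimension, with $S\ne\emptyset$ and bounded subgradients, retaining the cuts makes the best violation under the control (1.3) decay faster than every power of $k$.
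- For $n\ge2$, retaining the cuts does not by itself give linear convergence. The worst-case iteration count of Algorithm 1.1 has exact order $\log^n(1/\varepsilon)$.
- The upper bound uses a fixed objective between restarts. For methods that project the current iterate at every step, including the level method, we have proved only lower bounds.
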